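\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the sequence length bounds for a long branch beside a short one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many sequence sites are needed to place a distant taxon on a tree of three others? Martyn and Steel showed that the answer is of order $e^{bL}/l_0^2$, where $L$ is the length of the branch to the distant taxon and $l_0$ is the length of the interior edge. Their lower bound uses Hellinger distance, and their upper bound is quoted from a general theorem on tree reconstruction. Here we derive both bounds, in an elementary and self-contained way, from one formula for the site pattern probabilities. The proof also shows that, for a reversible process, $b$ is exactly twice the spectral gap. We then show that the upper bound can be attained without knowing any model parameters, and we comment on non-reversible processes.
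\end{abstract}

\end{frontmatter}

\section{Background}

Sequences carry little information about an edge of an evolutionary tree when the edge is so short that few substitutions occur on it, or when a neighbouring branch is so long that these substitutions are overwritten. \citet{FS} quantified the two effects for a four-taxon tree with an interior edge of length $l_0$ and four pendant edges of length $L$: any accurate method needs at least $Ce^{bL}/l_0^2$ sites. \citet[Theorem~3.1]{MS} showed that a single long pendant edge already forces a bound of this form, and that a sequence length of this form is also sufficient.

Their proof has two unrelated parts. For the lower bound, they estimate a Hellinger distance by conditioning on the substitutions on the interior edge and expanding a square root, and they then apply a theorem of \citet{SS}. For the upper bound, they cite Theorem~14 of \citet{ESSW}, which comes from the analysis of a reconstruction algorithm for trees of any size. The exponents supplied by the two parts are not compared.

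In this paper we obtain both bounds from one observation. Cut each of the three original branches at distance $l_0$ from the point where they meet. If the states at the cuts could be observed, the $\ell_1$ distance between two candidate trees would be an explicit average of distances between rows of one transition matrix. The three pieces that were cut off act by an invertible linear map, which is the same for every candidate tree, so they alter this distance by at most a constant factor. Neither of the two cited theorems is needed. Apart from textbook facts about matrices and finite Markov chains, we use only the Cauchy--Schwarz and Markov inequalities.

Several ingredients come from earlier work. From \citet{MS} we keep the comparison with the star tree and the remark, going back to \citet{FS}, that the trees agree unless a substitution occurs on the short edge. Inverting transition matrices is a familiar step in identifying and learning tree models \citep{Chang,MR}. Lemma~\ref{test} consists of the standard second-moment and minimum-distance arguments (see, for example, \citealp{Tsy}). Among related results, \citet{Roch} uses the second eigenvector of a reversible rate matrix to estimate distances, and \citet{SL} compute the exact Euclidean distance to the star tree for the symmetric two-state model with four equal pendant edges.

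\section{Preliminaries}

Let $Q$ be an irreducible rate matrix on a set $G$ of $r\ge2$ states, with stationary distribution $\pi$, and let $P_t=e^{tQ}$. Recall that $P_t$ has positive entries for $t>0$, and that its rows tend to $\pi$ as $t\to\infty$. We scale $Q$ so that the {\em length} of an edge is the expected number of substitutions on it. A {\em site pattern} is an element of $S=G^4$.

Write $\|z\|$ for the sum of the absolute values of the entries of a row vector or array $z$, and put $q=\max_a|Q_{aa}|$. Since $\|zQ\|\le2q\|z\|$, the inverse $e^{-tQ}$ of $P_t$ increases norms by a factor of at most $e^{2qt}$. Thus:
\begin{equation}\label{invert}
\|zP_t\|\ge e^{-2qt}\|z\|.
\end{equation}
The same holds when $P_t$ acts on one coordinate of an array, by summing over the other coordinates. Also, $P_t=e^{-qt}e^{t(Q+qI)}$ and $Q+qI$ has non-negative entries, so:
\begin{equation}\label{jump}
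P_t(a,a)\ge e^{-qt},\qquad P_t(a,c)\ge tQ_{ac}e^{-qt}\quad(a\ne c).
\end{equation}

We measure how much a branch of length $t$ remembers of its initial state by:
\[
\theta(t)=\max_{a,c\in G}\|P_t(a,\cdot)-P_t(c,\cdot)\|.
\]

\begin{lemma}\label{decay}
There exist $\lambda>0$ and an integer $d\ge0$ such that, for all $t\ge0$, $\theta(t)$ lies between two positive constant multiples of $(1+t)^de^{-\lambda t}$. All these constants depend only on $Q$. If $Q$ is diagonalizable, and in particular if it is reversible, then $d=0$.
\end{lemma}

\begin{proof}
The row vectors with sum zero form a $Q$-invariant space $H$, and $\theta(t)$ is a norm of the restriction of $e^{tQ}$ to $H$. By equivalence of norms, $\theta(t)$ is comparable to the largest modulus of an entry of this restriction in a Jordan basis. A block of size $n$ with eigenvalue $\zeta$ contributes the entries $t^je^{\zeta t}/j!$ for $0\le j<n$. So let $-\lambda$ be the largest real part of an eigenvalue on $H$, and let $d+1$ be the largest size of a block with that real part. We have $\lambda>0$ because $\theta(t)\to0$.
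\end{proof}

The number $\lambda$ is the {\em spectral gap} of $Q$.

\subsection{Distance bounds on required sequence length}

Suppose that $k$ site patterns are drawn independently from one of three distributions $p_1,p_2,p_3$ on $S$. A method, possibly randomized, has {\em accuracy} $1-\epsilon$ if, for each $i$, it returns $i$ with probability at least $1-\epsilon$ when the patterns come from $p_i$. Guessing has accuracy $1/3$, so we assume throughout that $0<\epsilon<2/3$.

\begin{lemma}\label{test}
\mbox{}
\begin{itemize}
\item[(i)] Suppose that a distribution $p_0$ satisfies $p_0(s)\ge\rho>0$ for all $s$, and $\|p_i-p_0\|\le\eta$ for all $i$. Then accuracy $1-\epsilon$ requires $k\ge C_\epsilon\rho/\eta^2$, where $C_\epsilon=\ln(1+(\frac23-\epsilon)^2)$.
\item[(ii)] Suppose that $\|p_i-p_j\|\ge\eta$ for all distinct $i,j\in\{1,2,3\}$. Then some method has accuracy $1-\epsilon$ whenever $k\ge4|S|/(\epsilon\eta^2)$.
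\end{itemize}
\end{lemma}

\begin{proof}
(i) On data from $p_0$, some answer $i$ is returned with probability at most $1/3$. Let $A$ be the event that $i$ is returned, and let $\Lambda=\prod_{n=1}^kp_i(s_n)/p_0(s_n)$ be the likelihood ratio. With $\EE_0$ denoting expectation under $p_0$, the Cauchy--Schwarz inequality gives:
\[
(\tfrac23-\epsilon)^2\le\big(\EE_0[(\Lambda-1)1_A]\big)^2\le\EE_0[\Lambda^2]-1
=\Big(1+\sum_s\frac{(p_i(s)-p_0(s))^2}{p_0(s)}\Big)^k-1\le e^{k\eta^2/\rho}-1.
\]

(ii) Choose the distribution that is nearest, in the Euclidean norm $|\cdot|_2$, to the vector $\hat p$ of observed pattern frequencies. If $p_j$ is chosen in place of the true $p_i$, then $2|\hat p-p_i|_2\ge|p_i-p_j|_2\ge\eta/\sqrt{|S|}$. Since $\EE|\hat p-p_i|_2^2=\sum_sp_i(s)(1-p_i(s))/k\le1/k$, Markov's inequality bounds the probability of error by $4|S|/(k\eta^2)$.
\end{proof}

\section{Matching bounds on the required sequence length}

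Take a star tree with centre $v_0$ and leaves $1,2,3$, whose branches have lengths $l_1,l_2,l_3\ge\delta>0$, and put $\ell=l_1+l_2+l_3$. Given $l_0\in(0,\delta)$, let $v_i$ be the point on branch $i$ at distance $l_0$ from $v_0$. For $i=0,1,2,3$, form the tree $T_i$ by joining taxon $4$ to $v_i$ with a branch of length $L>0$. Thus $T_1,T_2,T_3$ are the three resolved trees and $T_0$ is unresolved.

At each site, the state at $v_0$ is drawn from $\pi$ and evolves outwards according to $Q$. For a reversible process, which is the standing assumption of \citet{MS}, any other choice of root gives the same model. The following result contains their Theorem~3.1.

\begin{theorem}\label{main}
Let $k$ sites evolve i.i.d.\ on one of $T_1,T_2,T_3$ under a finite-state, stationary and irreducible Markov process.
\begin{itemize}
\item[(i)] Identifying the tree with accuracy $1-\epsilon$ requires $k\ge C/(l_0\theta(L))^2$, where $C>0$ depends only on $\epsilon$, $\delta$ and $Q$.
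\item[(ii)] Some method has this accuracy whenever $k\ge C'/(l_0\theta(L))^2$, where $C'$ depends only on $\epsilon$, $\ell$ and $Q$.
\end{itemize}
In particular, if $Q$ is reversible, or just diagonalizable, then a sequence length of order
\[
e^{bL}/l_0^2,\qquad b=2\lambda,
\]
is both necessary and sufficient. For arbitrary irreducible $Q$, this order is necessary for every $b<2\lambda$ and sufficient for $b=2\lambda$.
\end{theorem}

\begin{proof}
Let $V_i$ be the state at $v_i$. The joint distribution of $V_0,\dots,V_3$ is the same on all four trees. Write $\mu_a=P_L(a,\cdot)$. By the Markov property, the pattern distribution on $T_i$ is:
\begin{equation}\label{formula}
p_i(x_1,x_2,x_3,y)=\EE\Big[\mu_{V_i}(y)\prod_{h=1}^3P_{l_h-l_0}(V_h,x_h)\Big],\qquad i=0,1,2,3.
\end{equation}
Only the factor $\mu_{V_i}(y)$ depends on the tree.

(i) The product in (\ref{formula}) sums to $1$ over $x_1,x_2,x_3$, and the expected number of substitutions between $v_0$ and $v_i$ is $l_0$. Hence:
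\[
\|p_i-p_0\|\le\EE\|\mu_{V_i}-\mu_{V_0}\|\le\PP(V_i\ne V_0)\,\theta(L)\le l_0\theta(L).
\]
Let $m>0$ be the smallest entry of $P_\delta$. The entries of $P_{l_h}=P_{l_h-\delta}P_\delta$ and of $\pi=\pi P_\delta$ are at least $m$, so:
\[
p_0(x_1,x_2,x_3,y)=\sum_a\pi_aP_L(a,y)\prod_{h=1}^3P_{l_h}(a,x_h)\ge\pi_ym^3\ge m^4.
\]
Lemma~\ref{test}(i) now gives Part (i), with $C=C_\epsilon m^4$.

(ii) Let $i,j\in\{1,2,3\}$ be distinct. By (\ref{formula}), $p_i-p_j$ is obtained from the array
\[
z(a_1,a_2,a_3,y)=\PP(V_1=a_1,V_2=a_2,V_3=a_3)\,\big(\mu_{a_i}(y)-\mu_{a_j}(y)\big)
\]
by applying $P_{l_h-l_0}$ to coordinate $h$, for $h=1,2,3$. Since $\|z\|=\EE\|\mu_{V_i}-\mu_{V_j}\|$, Inequality (\ref{invert}) gives:
\begin{equation}\label{reverse}
\|p_i-p_j\|\ge e^{-2q(\ell-3l_0)}\,\EE\|\mu_{V_i}-\mu_{V_j}\|.
\end{equation}
By irreducibility, the two states that attain $\theta(L)$ are joined by a path of fewer than $r$ substitutions of positive rate. By the triangle inequality, some step $a\to c$ of this path satisfies:
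\begin{equation}\label{step}
Q_{ac}>0\quad\mbox{and}\quad\|\mu_a-\mu_c\|\ge\theta(L)/r.
\end{equation}
Let $\kappa$ be the smallest positive value of $\pi_gQ_{gg'}$ over $g,g'\in G$. By (\ref{jump}), the event that $V_0=V_i=a$ and $V_j=c$ has probability at least $\kappa l_0e^{-2ql_0}$. Restricting the expectation in (\ref{reverse}) to this event, we obtain:
\begin{equation}\label{eta}
\|p_i-p_j\|\ge\eta,\qquad\mbox{where }\eta=\kappa e^{-2q\ell}\,l_0\theta(L)/r.
\end{equation}
Lemma~\ref{test}(ii) now gives Part (ii), with $C'=4r^6e^{4q\ell}/(\epsilon\kappa^2)$.

The remaining assertions follow from Lemma~\ref{decay}.
\end{proof}

\section{Further extensions and concluding comments}

The proof of Theorem~\ref{main} does not depend on anything in this section.

\subsection{Unknown branch lengths and rates}

The method used above compares the data with $p_1,p_2,p_3$, so it depends on the model parameters. This dependence can be removed by replacing each $p_j$ with a larger set. For a real array $z$ on $S$ and $j\in\{1,2,3\}$, let $F_j(z)$ be $z$ written as an $r^2\times r^2$ matrix, with columns indexed by coordinates $j$ and $4$ and rows by the other two. Let $R_j$ be the set of arrays $z$ for which $F_j(z)$ has rank at most $r$.

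Consider the method that returns the tree $T_j$ for which $R_j$ is nearest to $\hat p$ in Euclidean distance. This is the singular value method of \citet{Erik}, and it uses neither $Q$ nor the branch lengths. (For finite-sample bounds on related quartet tests, see \citealp{Anand} and \citealp{IPS}.)

\begin{theorem}
This method has accuracy $1-\epsilon$ whenever $k\ge4C'/(l_0\theta(L))^2$.
\end{theorem}

\begin{proof}
By symmetry, assume that the true tree is $T_3$. Given $V_0$, the states at taxa $1,2$ are independent of those at taxa $3,4$, so $p_3\in R_3$. We will show that $\|p_3-z\|\ge\eta/2$ for all $z\in R_1$, with $\eta$ as in (\ref{eta}). The same then holds for $R_2$, and the proof of Lemma~\ref{test}(ii) applies with the point of $R_j$ nearest to $\hat p$ in place of $p_j$.

Let $\tilde p$ be the distribution of $(V_0,V_0,V_3,Y)$, where $Y$ is the state at taxon $4$. Applying $P_{l_1}$, $P_{l_2}$ and $P_{l_3-l_0}$ to the first three coordinates takes $\tilde p$ to $p_3$. This map multiplies $F_1$ on each side by an invertible matrix, so $z$ is the image of some $\tilde z\in R_1$. By (\ref{invert}), it suffices to show that:
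\begin{equation}\label{goal}
\|\tilde p-\tilde z\|\ge w\theta(L)/(2r),\qquad\mbox{where }w=\kappa l_0e^{-2ql_0}.
\end{equation}

Row $(g,g')$ of $F_1(\tilde p)$ equals $\pi_gP_{l_0}(g,g')\mu_{g'}$ in the columns $(g,\cdot)$, and is zero elsewhere. Take the $r$ rows $(g,g)$, together with the row $(a,c)$ from (\ref{step}). Their weights $\pi_gP_{l_0}(g,g')$ are all at least $w$, by (\ref{jump}) and the inequality $\kappa l_0\le\pi_gql_0\le\pi_ge^{ql_0}$. In $F_1(\tilde z)$, some linear combination of these $r+1$ rows vanishes, and we scale it so that the largest modulus of a coefficient is $1$. Forming the same combination in $F_1(\tilde p-\tilde z)$ gives:
\[
\|\tilde p-\tilde z\|\ge\sum_{g\ne a}|\alpha_g|+\|\nu\|,\qquad\nu=\alpha_a\mu_a+\beta\mu_c,
\]
where at least one of the numbers $\alpha_g$ $(g\in G)$ and $\beta$ has modulus at least $w$. Now $\alpha_a(\mu_a-\mu_c)=\nu-(\alpha_a+\beta)\mu_c$ and $|\alpha_a+\beta|\le\|\nu\|$, so (\ref{step}) gives $\|\nu\|\ge|\alpha_a|\theta(L)/(2r)$. Likewise, $\|\nu\|\ge|\beta|\theta(L)/(2r)$. Since $\theta(L)/(2r)\le1$, Inequality (\ref{goal}) follows in every case.
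\end{proof}

\subsection{Non-reversible processes}

For a general irreducible process, Theorem~\ref{main} and Lemma~\ref{decay} show that the required sequence length has order exactly:
\[
\frac{e^{2\lambda L}}{(1+L)^{2d}\,l_0^2}.
\]
When $d>0$, no single value of $b$ can therefore serve in both bounds, so the last sentence of Theorem~\ref{main} cannot be improved. This case does occur. The cycle on three states with rates $1,1,4$ has, before scaling, the eigenvalue $-3$ with a Jordan block of size two.

The position of the root also matters for such processes. Suppose that it is moved to the long branch, and let $D=\mathrm{diag}(\pi)$. The joint distribution at taxa $1$ and $2$ is then $P_{l_1}^{\top}DP_{l_2}$ on $T_3$, and $P_{l_1-l_0}^{\top}DP_{l_0+l_2}$ on $T_1$. These agree only if $P_{l_0}^{\top}D=DP_{l_0}$, which fails for all small $l_0$ when $Q$ is not reversible. The same reasoning applies to each pair of trees. The first three taxa alone then identify the tree, so with this rooting no lower bound can tend to infinity with $L$.

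\subsection{The constants}

The constant $C$ is uniform over all $L>0$ and $l_0\in(0,\delta)$ because we divide only by pattern probabilities on $T_0$. Those on a resolved tree $T_i$, which are used by \citet{MS}, are not bounded away from zero when $L$ and $l_i-l_0$ are both small.

Finally, some dependence of $C'$ on $l_1,l_2,l_3$ is unavoidable. The states at taxa $3$ and $4$ have the same joint distribution on $T_1$ as on $T_2$, and so $\|p_1-p_2\|\to0$ as $l_1,l_2\to\infty$.

\begin{thebibliography}{12}

\bibitem[{Anandkumar et~al.(2011)}]{Anand}
Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S.M., Song, L., Zhang, T., 2011.
Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

\bibitem[{Chang(1996)}]{Chang}
Chang, J.T., 1996.
Full reconstruction of Markov models on evolutionary trees: identifiability and consistency.
Math. Biosci. 137, 51--73.

\bibitem[{Erd\H{o}s et~al.(1999)}]{ESSW}
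Erd\H{o}s, P.L., Steel, M.A., Sz\'ekely, L.A., Warnow, T., 1999.
A few logs suffice to build (almost) all trees: Part II.
Theor. Comput. Sci. 221, 77--118.

\bibitem[{Eriksson(2005)}]{Erik}
Eriksson, N., 2005.
Tree construction using singular value decomposition, in: Pachter, L., Sturmfels, B. (Eds.),
Algebraic Statistics for Computational Biology. Cambridge University Press, pp. 347--358.

\bibitem[{Fischer and Steel(2009)}]{FS}
Fischer, M., Steel, M., 2009.
Sequence length bounds for resolving a deep phylogenetic divergence.
J. Theor. Biol. 256, 247--252.

\bibitem[{Ishteva et~al.(2012)}]{IPS}
Ishteva, M., Park, H., Song, L., 2012.
Unfolding latent tree structures using 4th order tensors. arXiv:1210.1258.

\bibitem[{Martyn and Steel(2012)}]{MS}
Martyn, I., Steel, M., 2012.
The impact and interplay of long and short branches on phylogenetic information content.
arXiv:1206.3031.

\bibitem[{Mossel and Roch(2006)}]{MR}
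Mossel, E., Roch, S., 2006.
Learning nonsingular phylogenies and hidden Markov models.
Ann. Appl. Probab. 16, 583--614.

\bibitem[{Roch(2009)}]{Roch}
Roch, S., 2009.
Sequence-length requirement of distance-based phylogeny reconstruction: breaking the polynomial barrier.
arXiv:0908.2061.

\bibitem[{Steel and Leuenberger(2016)}]{SL}
Steel, M., Leuenberger, C., 2016.
The optimal rate for resolving a near-polytomy in a phylogeny. arXiv:1611.09950.

\bibitem[{Steel and Sz\'ekely(2002)}]{SS}
Steel, M., Sz\'ekely, L., 2002.
Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications.
SIAM J. Discrete Math. 15, 562--575.

\bibitem[{Tsybakov(2009)}]{Tsy}
Tsybakov, A.B., 2009.
Introduction to Nonparametric Estimation. Springer, New York.

\end{thebibliography}

\end{document}
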